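\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Order $\log^2 n$ adherence measurements per participant are necessary and sufficient to estimate counterfactual cumulative incidence, with implications for HIV prevention trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HIV prevention trials measure oral pre-exposure prophylaxis (PrEP) at a few visits, although participants can start and stop at any time. A recent analysis of PrEP-free, strain-specific cumulative incidence takes use to be constant between visits. We determine how many visits are needed, and when to hold them, once this assumption is dropped. Treatment is an on/off process with known, bounded switching intensities. During follow-up, treatment and its time-varying confounders are seen only at visits, and the outcome is not modelled. With $n$ participants and an average of $m$ visits each, the minimax risk over all estimators and all sequential visit designs is of exact order $n^{-1/2}(1+\log n/\sqrt m)$. Hence order $\log^2 n$ visits are necessary and sufficient for the parametric rate. The lower bound holds even without confounding and with effects that are Lipschitz in exposure. The upper bound is attained by randomly placed bursts of three visits at geometrically varying spacings, whereas equally spaced and Poisson visits require polynomially many. The same rate holds for every policy that rescales the starting and stopping intensities, unless the two factors are reciprocal, in which case one visit on average suffices. When $m/\log^2n\to\infty$, weighted estimators with a fitted switching model, and g-estimators of cause-specific structural nested cumulative survival time models, have the same limit distribution as under continuous monitoring.
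\end{abstract}

\noindent\textbf{Keywords:} Adherence; Competing risks; Continuous-time causal inference; G-estimation; Minimax lower bound; Sequential design.

\section{Introduction}

\subsection{Oral PrEP in the Antibody Mediated Prevention trials}
The Antibody Mediated Prevention (AMP) trials tested whether infusions of the antibody VRC01 prevent HIV-1 acquisition \citep{corey}. Oral PrEP was available in every arm, so the incidences of VRC01-sensitive and VRC01-insensitive infection reflect the PrEP use that happened to occur. \citet{li} asked what these two competing incidences would have been with little or no PrEP. They extended the structural nested cumulative survival time model (SNCSTM; \citealp{seaman,ying}) to competing risks, and estimated it under sequential ignorability and with an instrumental variable.

Their PrEP data come from blood spots taken about 8 weeks apart and assayed for a metabolite with a half-life of about 35 hours. Each reading is therefore a snapshot. A participant who tests negative twice may have taken PrEP for most of the weeks in between. The analysis holds use constant over each interval. The authors identify this as a limitation and suggest a finer grid.

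\subsection{Intermittent adherence; the design problem}
How fine must the measurements be? The question arises whenever a treatment changes more often than it is measured. Causal theory in continuous time \citep{lok,roysland,rytgaard} takes the treatment path as observed. \citet{zhang} study g-estimation with discretely observed confounders. They assume that cumulative treatment between visits is known, and leave the other case open. \citet{sun} quantify discretization bias in linear models and pose, as an open problem, the construction of designs that optimally trade the number of subjects against the number of measurements.

The difficulty lies in short spells of use or non-use. They are rare and easily missed, but one missed spell makes a user look like a never-user. A grid must have polynomially many points before their total contribution falls below the sampling error.

\subsection{A burst design and its optimality}
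We solve the design problem, up to constants, for an on/off treatment. With $n$ participants and $m\ge1$ visits per participant on average, the smallest worst-case error for a treatment-free cumulative incidence has order
\begin{equation}\label{eq:rate}
\frac1{\sqrt n}\Bigl(1+\frac{\log n}{\sqrt m}\Bigr).
\end{equation}
This is Theorem~\ref{thm:main}. It also covers full adherence and a two-parameter family of limited-uptake policies, and it identifies exactly which of these escape the logarithm. The lower bound applies to every sequential design, including designs that call a participant back after a surprising reading or learn from earlier participants. Its core is an information inequality (Lemma~\ref{lem:info}): an adaptively placed visit carries on average a bounded amount of information about all spell lengths together. The upper bound uses a nonadaptive design in which nobody needs more than order $\log^2n$ visits. Theorem~\ref{thm:equiv} shows that a slightly larger budget reproduces continuous monitoring for a class of estimating equations that includes continuous-time versions of both approaches of \citet{li}.

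Several ingredients are borrowed. The policies are intensity-scaling interventions \citep{roysland,rytgaard}, which are related to incremental interventions \citep{kennedy}. Estimating an exponentiated integral by a product over Poisson points is a Monte Carlo device \citep{beskos}. Random observation times have been used to fit Markov processes \citep{duffie} and point process intensities \citep{rathbun}, and bursts of measurements are familiar in psychology \citep{sliwinski}. Telescoping over resolutions is the idea of multilevel Monte Carlo \citep{giles,rhee}, for which \citet{creutzig} give lower bounds for diffusions that match up to logarithmic factors. Applied directly, that method would place polynomially many visits on a few participants. To our knowledge, the burst weights, the lower bound over sequential designs and the exact rate \eqref{eq:rate} are new. Proofs are in the Supplemental Materials.

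\section{Models}

\subsection{Treatment process and counterfactual cumulative incidence}
Participants are independent and identically distributed, and follow-up is rescaled to $[0,1]$. Let $T>0$ be the event time, $V\in\{1,\dots,J\}$ its type, with $J\ge2$, and $X=T\wedge1$ the exit time. There is no loss to follow-up. The treatment $D(t)\in\{0,1\}$ and the covariate process $L(t)$ are right-continuous with left limits, and are frozen at $X$. The vector $L(t)$ includes the baseline covariates $L_0$ and the randomized arm $Z$. We call the complete paths, together with the outcome, the \emph{full data}, and write $\mathcal F_t$ for their history. Let $N^+$ and $N^-$ be the numbers of starts and stops, and let $N=N^++N^-$ be the number of \emph{switches}.

\begin{assumption}[Consistency]\label{as:cons}
Each treatment path $\bar d$ has potential outcomes $(T(\bar d),V(\bar d))$, jointly measurable in the sample point and $\bar d\in L^1[0,1]$. If $\bar d$ agrees with $D$ on $[0,t\wedge T)$, the potential and factual events agree up to time $t$.
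\end{assumption}

\begin{assumption}[Sequential ignorability]\label{as:si}
In the filtration $\mathcal G_t$ obtained by adding all potential outcomes to $\mathcal F_t$, starts and stops have intensities
\[
\one\{t\le X\}\{1-D(t^-)\}\,a(t,L(t^-)),\qquad \one\{t\le X\}\,D(t^-)\,b(t,L(t^-)),
\]
for functions $0\le a,b\le\Lambda$.
\end{assumption}

Assumption~\ref{as:si} says that whatever drives a switch at time $t$ could be measured by a visit at time $t$. It does not restrict the dynamics of $L$, the effect of treatment on $L$, or the dependence of the outcome on either history.

A \emph{policy} $\delta=(\delta_0,\delta_1)\in[0,\infty)^2$ multiplies the starting intensity by $\delta_0$ and the stopping intensity by $\delta_1$. As in \citet{roysland}, its law has likelihood ratio
\begin{equation}\label{eq:W}
W=\delta_0^{N^+}\delta_1^{N^-}Q,\qquad Q=\exp\Bigl\{\int_0^Xc(s)\,ds\Bigr\},\qquad c=(1-\delta_0)a(1-D)+(1-\delta_1)bD,
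\end{equation}
with $0^0=1$. By Girsanov's theorem for point processes \citep[Chapter VI]{bremaud}, this change of measure rescales the two intensities and preserves the law of the potential outcomes. For a fixed $t_0\in(0,1]$, the target is the counterfactual cause-1 cumulative incidence
\[
F^\delta=\E\bigl[W\,\one\{T\le t_0,V=1\}\bigr].
\]
If $D(0)=0$ and $\delta=(0,1)$, then $F^\delta=P\{T(\bar0)\le t_0,V(\bar0)=1\}$ is the PrEP-free incidence. If $D(0)=1$ and $\delta=(1,0)$, it is the incidence under full adherence. Policies with $\delta_0<1\le\delta_1$ describe limited uptake.

Put $\kappa=\delta_0\delta_1$ and $K=\lfloor N/2\rfloor$. Since starts and stops alternate,
\begin{equation}\label{eq:fact}
W=w\,\kappa^KQ,\qquad w=\delta_0^{\{D(X)-D(0)\}_+}\,\delta_1^{\{D(0)-D(X)\}_+}.
\end{equation}

\subsection{Visit designs}
For every participant we observe the entry record $(D(0),L(0))$ and the exit record $(X,V\one\{T\le1\},D(X))$. A \emph{visit} at time $s<X$ reveals $(D(s),L(s))$ and does not alter either process.

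A \emph{sequential design} is any rule of the following kind. Each participant has a clock that starts at zero. At each step the investigator chooses a participant and moves that participant's clock forward to a chosen time $s$. The choice may use external randomization and everything observed so far on all participants. If $s\ge X$, the exit record is revealed. Otherwise the investigator may hold a visit at $s$. The procedure ends after finitely many steps, when everyone has exited. The design has \emph{budget} $m$ if the expected total number of visits is at most $nm$ under every law in the model.

Fix known functions $a$ and $b$. Let $\mathcal P$ contain all laws satisfying Assumptions~\ref{as:cons} and~\ref{as:si}. Let $\mathcal P_{\Lip}\subset\mathcal P$ contain those for which
\[
\bigl|P\{T(\bar d)\le t,V(\bar d)=j\}-P\{T(\bar d')\le t,V(\bar d')=j\}\bigr|\le\int_0^1|d(s)-d'(s)|\,ds
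\]
for all $\bar d,\bar d',t,j$. In this smaller model a short spell can have only a small effect. For a model $\mathcal Q$, define
\[
\mathcal R(n,m;\mathcal Q)=\inf_{\text{designs with budget }m}\ \inf_{\hat F}\ \sup_{P\in\mathcal Q}\E_P|\hat F-F^\delta|.
\]

\section{Sequential ignorability-based methods}

\subsection{The burst design and its weights}
Choose an integer depth $\ell\ge1$ and a number $r\ge\ell$. Let $\mathcal V$ consist of the dyadic subintervals of $[0,1]$ of lengths $1,1/2,\dots,2^{-(\ell-1)}$. An interval $v\in\mathcal V$ has length $|v|$, endpoints $v^-,v^+$ and midpoint $v^0$. The \emph{burst design} schedules two independent sets of visits for each participant.
\begin{enumerate}
\item Each $v\in\mathcal V$ is selected independently with probability $p_v=\min(1,r|v|)$. Selection, indicated by $I_v=1$, schedules visits at $v^-,v^0,v^+$.
\item Single visits are scheduled at the points of a Poisson process $R$ of rate $\rho=r\ell$.
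\end{enumerate}
Visits scheduled after exit are not held, because the frozen value of $D$ is already known.

Let $e_v=\one\{D(v^-)=D(v^+)\ne D(v^0)\}$. Adding the midpoint of $v$ to a grid that contains its endpoints uncovers $2e_v$ new changes of treatment. Thus $\kappa^K$ is the product of $\kappa^{e_v}=1+(\kappa-1)e_v$ over all dyadic intervals, and we can estimate it factor by factor:
\begin{equation}\label{eq:What}
\hat B=\prod_{v\in\mathcal V}\Bigl\{1+(\kappa-1)\frac{I_ve_v}{p_v}\Bigr\},\qquad
\hat Q=\prod_{s\in R,\ s<X}\Bigl\{1+\frac{c(s)}\rho\Bigr\},\qquad \hat W=w\hat B\hat Q .
\end{equation}
The estimator of $F^\delta$ is $\hat F^\delta=n^{-1}\sum_i\hat W_i\one\{T_i\le t_0,V_i=1\}$. Individual weights can be negative.

\begin{proposition}\label{prop:burst}
Under Assumption~\ref{as:si}, there is a constant $C$, depending only on $\Lambda$ and $\delta$, such that
\[
\E\bigl|\E[\hat W\mid\text{full data}]-W\bigr|\le C2^{-\ell},\qquad \E(\hat W-W)^2\le C\bigl(\ell/r+2^{-\ell}\bigr).
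\]
A participant has at most $4r\ell$ visits on average, and more than $8r\ell$ with probability at most $e^{-r\ell/2}$.
\end{proposition}

Taking $r=\ell$ of order $\log n$ gives the bias of a grid with polynomially many points, bounded variance, and order $\log^2n$ visits.

\subsection{The minimax risk over all designs}
Our main result is that no design does better.

\begin{theorem}[Optimal visit budget]\label{thm:main}
Suppose that $a(\cdot,l)$ and $b(\cdot,l)$ are positive constants for some covariate value $l$. There are constants $0<c_1<c_2<\infty$ and $n_0$ such that the following hold for all $n\ge n_0$ and $m\ge1$.
\begin{enumerate}
\item[(i)] If $\delta_0\delta_1\ne1$, then
\[
\frac{c_1}{\sqrt n}\Bigl(1+\frac{\log n}{\sqrt m}\Bigr)\le\mathcal R(n,m;\mathcal P_{\Lip})\le\mathcal R(n,m;\mathcal P)\le\frac{c_2}{\sqrt n}\Bigl(1+\frac{\log n}{\sqrt m}\Bigr).
\]
\item[(ii)] If $\delta_0\delta_1=1$, both risks lie between $c_1n^{-1/2}$ and $c_2n^{-1/2}$.
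\end{enumerate}
The lower bounds already hold when $L\equiv l$ and $D(0)$ is fixed at either value. The upper bounds do not need the condition on $l$. In (i) the upper bound is attained by the burst design, applied to a subsample when $m$ is small.
\end{theorem}

Part (i) includes no uptake and full adherence, for which $\delta_0\delta_1=0$. The logarithm has a simple explanation. A short spell needs one start and one stop, so the policy multiplies the frequency of short spells by $\delta_0\delta_1$. When this factor differs from one, spells of every length contribute to the target. There are order $\log n$ dyadic ranges of lengths that cannot be neglected, and they must share the visit budget. Each is then estimated with variance of order $\log n/(nm)$, and these variances add.

The two standard schedules spend almost all their visits on one range of lengths, at a polynomial cost.

\begin{proposition}\label{prop:conv}
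Under the conditions of Theorem~\ref{thm:main}(i), suppose that each participant is visited at the multiples of $1/m$, or at the points of an independent Poisson process of rate $m\ge1$. For $n\ge n_0$, every estimator has worst-case mean absolute error over $\mathcal P_{\Lip}$ at least $c_1n^{-1/3}m^{-1}(\log n)^{-2/3}$.
\end{proposition}

These schedules therefore need at least order $n^{1/6}(\log n)^{-2/3}$ visits per participant to reach the parametric rate.

\section{Fitted switching models and structural nested models}

\subsection{Moment equations}
In practice $a$ and $b$ are estimated. Suppose that $a=\exp\{\alpha_0^\top x(t)\}$ and $b=\exp\{\alpha_1^\top x(t)\}$, where $x(t)$ is a bounded function of $(t,L(t))$. The full-data partial likelihood score for $\alpha_0$ is
\begin{equation}\label{eq:score}
\int_0^Xx(t^-)\{1-D(t^-)\}\,dD(t)-\int_0^Xx(t)\{1-D(t)\}\,a(t,L(t))\,dt,
\end{equation}
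and the score for $\alpha_1$ is analogous.

One may also model the treatment effect. Let $Y^1(t)=1-\one\{T\le t,V=1\}$. Let $Y^1(t;s)$ be its potential value when treatment follows $D$ before $s$ and is withheld from $s$ on. For a bounded effect function $\beta$, put
\[
\Gamma(s)=\int_0^{s\wedge T}D(u)\beta(u)\,du,\qquad H(t)=Y^1(t)e^{\Gamma(t)}.
\]
The continuous-time counterpart of the blip-down identity of \citet{li} requires that
\begin{equation}\label{eq:sncstm}
\E[H(t)\mid\mathcal F_\sigma]=e^{\Gamma(\sigma)}\,\E[Y^1(t;\sigma)\mid\mathcal F_\sigma]\qquad\text{for all $\mathcal F$-stopping times }\sigma\le t .
\end{equation}

\begin{proposition}\label{prop:moment}
Under Assumption~\ref{as:cons} and model \eqref{eq:sncstm}, the treatment-free cumulative incidence at $t$ is $1-\E H(t)$.
\begin{enumerate}
\item[(i)] Suppose that Assumption~\ref{as:si} holds, and let $\mu(s)=\one\{s<X\}\{a(1-D)-bD\}(s)$. For every bounded, adapted, right-continuous $f$ with left limits,
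\[
\E\Bigl[H(t)\int_0^tf(s^-)\{dD(s)-\mu(s)\,ds\}\Bigr]=0 .
\]
\item[(ii)] Suppose instead that $Z$ is bounded and independent of $Y^1(t;0)$ given $L_0$, as follows from randomization and the exclusion restriction. Then $\E[\{Z-\E(Z\mid L_0)\}H(t)]=0$.
\end{enumerate}
\end{proposition}

\subsection{Estimation and inference}
With finite-dimensional models for $a$, $b$ and $\beta$, each of these estimating functions, and also $W\one\{T\le t_0,V=1\}-F^\delta$, is a finite sum of terms
\begin{equation}\label{eq:form}
A_\theta\exp\Bigl\{\int_0^Xc_\theta(s)\,ds\Bigr\}G_\theta,\qquad
G_\theta=1,\quad\kappa^K,\quad\text{or}\quad\int_0^1f_\theta(s^-)\,dD(s)+\int_0^1q_\theta(s)\,ds.
\end{equation}
Here $A_\theta$ depends on the entry and exit records. The processes $c_\theta,f_\theta,q_\theta$ are known functions of $(s,L(s),D(s))$ before exit and vanish from exit on. Let $\Psi_\theta\in\mathbb R^p$ be any estimating function whose coordinates have this form, with $\theta$ in a compact set $\Theta\subset\mathbb R^p$.

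To compute it from the burst design, replace the exponential by the product in \eqref{eq:What} and $\kappa^K$ by $\hat B$. Suppressing $\theta$, replace the third form of $G$ by
\begin{equation}\label{eq:Ghat}
\begin{aligned}
\hat G&=f(0)\{D(X)-D(0)\}+q(0)+\sum_{v\in\mathcal V}\frac{I_vd_v}{p_v},\\
d_v&=\{f(v^0)-f(v^-)\}\{D(v^+)-D(v^0)\}+\tfrac12|v|\{q(v^0)-q(v^-)\}.
\end{aligned}
\end{equation}
Call the result $\hat\Psi_\theta$.

\begin{assumption}[Regularity]\label{as:reg}
\emph{(a)} Switches have an $\mathcal F$-intensity bounded by $\Lambda$.
\emph{(b)} The functions $A_\theta,c_\theta,f_\theta,q_\theta$ are holomorphic in $\theta$ and uniformly bounded on a bounded complex neighbourhood $U$ of $\Theta$.
\emph{(c)} The processes $f_\theta,q_\theta$ are right-continuous with left limits. The sums $\sum_i\E|f_\theta(u_i)-f_\theta(u_{i-1})|^2$, and those for $q_\theta$, are bounded over $\theta\in U$ and all finite increasing sequences $(u_i)$ in $[0,1]$.
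\emph{(d)} $\E\Psi_\theta$ has a unique zero $\theta_0$ in $\Theta$. It is interior, and the Jacobian $\mathsf J$ there is nonsingular.
\end{assumption}

Condition (b) holds for log-linear intensities and for $\beta$ linear in its parameters. Condition (c) holds for bounded Lipschitz functions of $(t,L(t),D(t))$, cut off at exit or at a fixed time, whenever $L$ is a square-integrable martingale plus a process of square-integrable variation. It thus allows both jumps and diffusion. Condition (d) is the usual identification condition under continuous monitoring.

\begin{theorem}[Equivalence to continuous monitoring]\label{thm:equiv}
Suppose that Assumption~\ref{as:reg} holds, $r\ge\ell$, and $\eta_n^2=\ell/r+n2^{-\ell}$ is bounded. With probability tending to one, $\sum_i\hat\Psi_{i,\theta}=0$ and $\sum_i\Psi_{i,\theta}=0$ have unique roots $\hat\theta$ and $\tilde\theta$ in $\Theta$, and
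\[
\sqrt n(\hat\theta-\tilde\theta)=O_P(\eta_n).
\]
In particular, if $m/\log^2n\to\infty$, the design with $\ell=\lceil2\log_2n\rceil$ and $r=m/(4\ell)$ has budget $m$ and gives
\[
\sqrt n(\hat\theta-\theta_0)\rightsquigarrow N\bigl(0,\ \mathsf J^{-1}\E[\Psi_{\theta_0}\Psi_{\theta_0}^\top]\mathsf J^{-\top}\bigr).
\]
The sandwich estimator computed from $\hat\Psi$ is consistent for this variance.
\end{theorem}

\begin{remark}
The theorem applies to \eqref{eq:score}, although no switch time is observed. It also shows what a structural model can save. In the instrumental variable equation every $G_\theta$ equals one, so bursts are unnecessary, and the same proof gives $\hat\theta-\tilde\theta=O_P\{(n\rho)^{-1/2}\}$ for any Poisson rate $\rho\ge1$.
\end{remark}

\section{Discussion}
Counterfactual cumulative incidence can be estimated at the parametric rate without assuming that adherence is constant between visits and without modelling the outcome. The necessary and sufficient budget is of order $\log^2n$ visits per participant, and adapting the schedule to the readings cannot reduce this order. The visits must be spread over time scales as well as over time. Among intensity-scaling policies, only those with reciprocal factors can be evaluated at this rate with a bounded budget.

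The method is for future studies. The AMP schedule had no bursts, and we have analysed no data. Our results determine orders of magnitude. The constants in the upper bounds are not optimized and grow rapidly with $\Lambda$, so choosing $r$ for a trial of a given size needs a numerical study.

We have assumed exact readings, a treatment reading at exit, and visits that do not change behaviour. The switching intensities must depend on quantities measurable at a visit, and must be known or parametric. Nonparametric switching models and treatments with more than two levels are not covered. Finally, the lower bound concerns snapshots. If $K$ could be recorded exactly at exit, \eqref{eq:fact} would give the parametric rate with one visit on average. How much of this gain a noisy long-lived biomarker can deliver remains open.

\clearpage
\appendix
\begin{center}{\bf\Large Supplemental Materials}\end{center}

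\section{Proofs}
The letter $C$ denotes constants that do not depend on $n$, $m$, $\ell$, $r$ or the design. We use the Mecke formula \citep[Theorem 4.4]{last}: for a Poisson process $\Pi$ of rate $\lambda$ and $\phi\ge0$,
\[
\E\sum_{x_1,\dots,x_k\in\Pi\text{ distinct}}\phi(x,\Pi\setminus x)=\lambda^k\int\E\phi(x,\Pi)\,dx .
\]

\subsection{Proof of Proposition~\ref{prop:burst}}

\paragraph{Step 1: two Poisson identities.}
On an enlarged space, add extra points at rate $\Lambda$ minus the switching intensity. The switches and the extra points together have constant intensity, and hence form a Poisson process of rate $\Lambda$ \citep[Chapter II]{bremaud}. The Mecke formula gives, for $z\ge1$ and any intervals $v_1,\dots,v_k$,
\begin{equation}\label{eq:pairs}
\E\bigl[z^N\one\{\text{there are $2k$ distinct switches, two assigned to each $v_i$ and lying in it}\}\bigr]\le e^{(z-1)\Lambda}\prod_{i=1}^k(z\Lambda|v_i|)^2 .
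\end{equation}
The generating functional of $R$ gives, for any bounded and possibly complex $c$,
\begin{equation}\label{eq:Q}
\E[\hat Q\mid\text{full data}]=Q,\qquad
\E[|\hat Q-Q|^2\mid\text{full data}]=|Q|^2\Bigl\{\exp\Bigl(\int_0^X|c|^2/\rho\Bigr)-1\Bigr\}\le C/\rho
\end{equation}
when $\rho\ge1$.

\paragraph{Step 2: bias.}
Let $K_\ell=\sum_{v\in\mathcal V}e_v$ and $z=\max(1,\kappa)$. By inserting midpoints one at a time, we see that $D$ changes $|D(1)-D(0)|+2K_\ell$ times along the grid of mesh $2^{-\ell}$. Hence $K_\ell\le K$, with equality unless some cell of this grid contains two switches. Summing \eqref{eq:pairs} over the $2^\ell$ cells gives
\begin{equation}\label{eq:bias}
\E|\kappa^{K_\ell}-\kappa^K|^j\le C2^{-\ell},\qquad j=1,2 .
\end{equation}
The $I_v$ are independent, so $\E[\hat B\mid\text{full data}]=\kappa^{K_\ell}$. Given the full data, $\hat B$ and $\hat Q$ are independent, and $w$ and $Q$ are bounded. The first claim follows.

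\paragraph{Step 3: variance.}
Given the full data, the factor of $\hat B$ indexed by $v$ has mean $\kappa^{e_v}$ and variance
\[
(\kappa-1)^2e_v(1/p_v-1)\le u_ve_v,\qquad u_v=\frac{(\kappa-1)^2}{r|v|}.
\]
Expanding the product of the second moments and using $2K_\ell\le N$ gives
\[
\operatorname{Var}(\hat B\mid\text{full data})\le z^N\sum_{\emptyset\ne S\subset\mathcal V}\ \prod_{v\in S}u_ve_v .
\]
Suppose that $e_v=1$ for all $v\in S$. The counting identity of Step 2, applied inside $v$, shows that $(v^-,v^+]$ contains at least $2\#\{v'\in S:v'\subset v\}$ switches. These half-open intervals are nested or disjoint. Working from the shortest to the longest, we can therefore assign two switches to each $v\in S$ without using any switch twice. By \eqref{eq:pairs} and $\sum_{v\in\mathcal V}|v|=\ell$,
\begin{equation}\label{eq:var}
\E\operatorname{Var}(\hat B\mid\text{full data})\le C\Bigl[\prod_{v\in\mathcal V}\Bigl(1+\frac{C|v|}r\Bigr)-1\Bigr]\le C(e^{C\ell/r}-1)\le C\ell/r .
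\end{equation}
Write $\hat W-W=w\{(\hat Q-Q)\hat B+Q(\hat B-\kappa^K)\}$. Then \eqref{eq:Q}--\eqref{eq:var} and $1/\rho\le\ell/r$ give the second claim.

\paragraph{Step 4: number of visits.}
The number of visits is at most $M=3\sum_vI_v+|R|$, and $\sum_vp_v\le r\ell$. Hence $\E M\le4r\ell$ and $\E2^{M/3}\le\exp(2^{1/3}r\ell)$. Markov's inequality gives $P(M>8r\ell)\le\exp\{(2^{1/3}-\tfrac83\log2)r\ell\}\le e^{-r\ell/2}$. \qed

\subsection{The information in a sequence of visits}
Let $D$ be a Markov chain on $\{0,1\}$ over $[0,\omega]$, with $\omega\le1$, a known initial state and constant rates $a,b>0$. Write $P_h$ for its transition matrix. For $0<h\le\omega/8$, put
\[
e(u,h)=\one\{D(u-h)=D(u+h)\ne D(u)\},\qquad g_h=\frac1{h^2}\int_{\omega/4}^{3\omega/4}e(u,h)\,du .
\]
Whatever the state at $u-h$, the probability that $e(u,h)=1$ is
\begin{equation}\label{eq:gamma}
\gamma_h=P_h(0,1)P_h(1,0)=ab\,h^2\{1+O(h)\}.
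\end{equation}
For a finite set $\mathcal H$ of powers of two in $(0,\omega/8]$, let $g=\sum_{h\in\mathcal H}(g_h-\E g_h)$.

\begin{lemma}\label{lem:info}
Let the chain be read at times $0=s_0<s_1<\dots<s_M=\omega$. Each $s_k$ is chosen using the earlier readings and a source of randomness independent of $D$, and $\E M<\infty$. Let $\hat g$ be the conditional mean of $g$ given the readings and that source. Then
\[
\E\hat g^2\le C\,\E M,
\]
where $C$ depends only on $a$ and $b$, and not on $\mathcal H$.
\end{lemma}

\begin{proof}
Condition on the independent source. By the Markov property and induction on $k$, given the first $k$ readings the path consists of independent bridges between successive readings, followed by an unconditioned chain. The conditional means of $g$ form a bounded martingale that starts at zero and ends at $\hat g$. We bound the conditional variances of its increments.

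\paragraph{Step 1: bridges.}
Fix the record up to $s=s_{k-1}$. Put $\Delta=\Delta_k=s_k-s$ and $\xi=\xi_k=\one\{D(s_k)\ne D(s)\}$. On the gap $(s,s+\Delta]$, the law of the switches has a density relative to a unit-rate Poisson process. On configurations with $j$ points this density lies between $C^{-j-1}$ and $C^{j+1}$, and $\xi$ is the parity of $j$. Hence $P(\xi=1)\asymp\Delta$ and $P(\xi=0)\asymp1$.

By the Mecke formula, the first and second factorial moment densities of the switches in the gap, given $\xi$, are at most
\begin{equation}\label{eq:bridge}
C(1+\xi/\Delta)\qquad\text{and}\qquad C,
\end{equation}
respectively. For the second bound with $\xi=1$, two specified switches force a third. This has probability $O(\Delta)$ and cancels the division by $P(\xi=1)$.

Put $\chi_h=\min(1,h/\Delta)$, so that $h\le\chi_h$. After $s+\Delta$ the chain is unconditioned. Thus any interval $I\subset(s,\omega]$ of length at most $2h$ satisfies
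\begin{equation}\label{eq:I}
P(\text{a switch in }I\mid\xi)\le C\chi_h,\qquad P(\text{two switches in }I\mid\xi)\le Ch\chi_h .
\end{equation}

\paragraph{Step 2: one scale.}
Let $\pi_h$ be the probability, given the record up to $s$, of a switch in $(s-2h,s]$. We compare the probabilities of $e(u,h)=1$ given $\xi=1$ and given $\xi=0$, according to the position of the window $[u-h,u+h]$.

If the window lies before $s$, they are equal by the Markov property. If it lies after $s+\Delta$, both equal $\gamma_h$.

If the window lies inside the gap, and the gap has endpoint states $x,y$, the probability is
\[
\gamma_h\,P_{\Delta-2h}(x,y)/P_\Delta(x,y)=\gamma_h\{1+O(h/\Delta)\},
\]
because transition probabilities are Lipschitz in time and $P_\Delta(x,y)\ge\Delta/C$. The difference is $O(h^3/\Delta)$, on a set of $u$ of measure at most $\Delta$.

The remaining windows contain $s$ or $s+\Delta$, and their centres have measure at most $4h$. Let $e^\circ$ be the value of $e(u,h)$ for the path frozen at $s$. Its conditional mean does not depend on $\xi$. Let $I$ be the part of the window after $s$. Since $e=1$ requires two switches in the window,
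\[
|e-e^\circ|\le\one\{\text{a switch in }(s-2h,s]\}\,\one\{\text{a switch in }I\}+\one\{\text{two switches in }I\}.
\]
The paths before and after $s$ are conditionally independent. By \eqref{eq:I}, the difference of the two probabilities is at most $C\chi_h(\pi_h+h)$.

Integrating over $u$ and dividing by $h^2$, we obtain
\begin{equation}\label{eq:one}
\bigl|\E[g_h\mid\xi=1]-\E[g_h\mid\xi=0]\bigr|\le C\chi_h(1+\pi_h/h).
\end{equation}

\paragraph{Step 3: all scales.}
Summing over powers of two gives $\sum_h\chi_h\le C\log(e/\Delta)$. Let $\sigma$ be the last switch time in $(0,s]$, with $\sigma=-\infty$ if there is none. Since $\chi_h/h=1/\max(h,\Delta)$,
\[
\sum_h\frac{\chi_h\pi_h}h\le\E\sum_{h>(s-\sigma)/2}\frac1{\max(h,\Delta)}\le\frac C\Delta\,\E\log\Bigl(1+\frac\Delta{s-\sigma}\Bigr)=\frac C\Delta\,\E\int_s^{s+\Delta}\frac{dy}{y-\sigma}.
\]
These expectations are conditional on the record up to $s$. The middle inequality follows by considering $s-\sigma\ge\Delta$ and $s-\sigma<\Delta$ separately.

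Let $j=j(k)$ be the last index below $k$ with $\xi_j=1$. Then $\sigma$ lies in the $j$th gap or later. By \eqref{eq:bridge}, its conditional density is at most $C/\Delta_j$ on that gap and at most $C$ afterwards. If there is no such $j$, the density is at most $C$ everywhere. The part bounded by $C$ contributes at most
\[
\frac C\Delta\int_0^1\log(1+\Delta/x)\,dx\le C\log(e/\Delta).
\]
The $j$th gap contributes at most $C\Delta^{-1}\int_s^{s+\Delta}\varphi_j(y)\,dy$, where
\[
\varphi_j(y)=\frac1{\Delta_j}\int_{s_{j-1}}^{s_j}\frac{dx}{y-x}=\frac1{\Delta_j}\log\Bigl(1+\frac{\Delta_j}{y-s_j}\Bigr),\qquad y>s_j .
\]
The $k$th martingale increment has conditional variance $P(\xi=1)P(\xi=0)\{\E[g\mid\xi=1]-\E[g\mid\xi=0]\}^2$. By \eqref{eq:one} and the Cauchy--Schwarz inequality, this is at most
\begin{equation}\label{eq:incr}
C\Delta_k\log^2(e/\Delta_k)+C\int_{s_{k-1}}^{s_k}\varphi_{j(k)}^2(y)\,dy,
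\end{equation}
where the integral is absent if $j(k)$ does not exist.

\paragraph{Step 4: summing over visits.}
The first term of \eqref{eq:incr} is bounded by a constant. The second can be large, but it can be charged to the earlier visit at which a change was seen. The gaps are disjoint, and
\[
\int_{s_j}^\infty\varphi_j^2(y)\,dy=\frac1{\Delta_j}\int_0^\infty\log^2(1+1/x)\,dx=\frac C{\Delta_j}.
\]
The conditional variances therefore sum to at most $CM+C\sum_{j\le M}\xi_j/\Delta_j$. Both $\Delta_j$ and the event $\{j\le M\}$ are determined before the $j$th reading, and $\xi_j=1$ has conditional probability at most $C\Delta_j$. Taking expectations proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: upper bounds.}
Let $\ell=\lceil\frac12\log_2n\rceil$ and use the burst design with $r=\ell$. By \eqref{eq:pairs} with $k=0$, $\E W^2\le C$. Proposition~\ref{prop:burst} shows that $\hat F^\delta$, computed from $n'\le n$ participants, has mean absolute error at most $C(n'^{-1/2}+2^{-\ell})$. Take $n'=\min\{n,\lfloor nm/(4\ell^2)\rfloor\}$ and hold no visits for the others. The budget is at most $m$, and the bound in (i) follows.

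If $\kappa=1$, then $W=wQ$. Use only Poisson visits of rate $m$. By \eqref{eq:Q}, $w\hat Q$ is conditionally unbiased for $W$ and has bounded second moment. This gives the upper bound in (ii).

\paragraph{Step 2: two laws.}
Let $L\equiv l$, fix $D(0)$, and put $\omega=t_0/2$. Let $D$ follow the chain with rates $a(\cdot,l)$ and $b(\cdot,l)$ until exit. Independently of the chain, draw a standard exponential $T$ and an independent uniform $\zeta$. Regard $g$ as a function of a treatment path, with its centring constant fixed. Define $P_\varepsilon$ by $T(\bar d)=T$ and
\[
V(\bar d)=1\quad\text{if }\zeta\le\tfrac12\bigl[1+\varepsilon g(\bar d)\one\{T>\omega\}\bigr],\qquad V(\bar d)=2\quad\text{otherwise}.
\]
Assumptions~\ref{as:cons} and~\ref{as:si} hold, because $g$ involves only the path before $\omega$ and the chain is independent of $(T,\zeta)$. Let $h_*=\min\mathcal H$. The supremum of $|g|$ and its Lipschitz constant in $L^1$ are at most $4h_*^{-2}$. Thus, provided that
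\begin{equation}\label{eq:small}
0\le\varepsilon\le h_*^2/8,
\end{equation}
we have $|\varepsilon g|\le1/2$ and $P_\varepsilon\in\mathcal P_{\Lip}$.

Under the policy, the chain has rates $\delta_0a$ and $\delta_1b$. By \eqref{eq:gamma}, which also holds when a rate is zero,
\begin{equation}\label{eq:shift}
F^\delta(P_\varepsilon)-F^\delta(P_0)=\frac{\varepsilon\omega}4P(\omega<T\le t_0)\sum_{h\in\mathcal H}\{(\kappa-1)ab+O(h)\}.
\end{equation}
If $\kappa\ne1$ and $\max\mathcal H$ is small enough, the absolute value of this difference is at least $\varepsilon|\mathcal H|/C$.

\paragraph{Step 3: divergence under any design.}
We give the investigator extra information, which can only reduce the risk. Reveal every $T_i$ at the outset. If $T_i\le\omega$, also reveal the whole path and $V_i$, whose law does not depend on $\varepsilon$. If $T_i>\omega$, add a free visit at $\omega$ when that participant's clock first reaches or passes $\omega$. Then reveal $V_i$ and the rest of the path. The original design can be run inside this experiment.

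For $T_i>\omega$, let $S_i=1$ if $V_i=1$ and $S_i=-1$ otherwise. Let $M_i$ be the number of readings in $(0,\omega]$, and let $\hat g_i$ be the mean of $g$ under the bridges joining these readings. The investigator's choices depend on the paths only through past observations, so their conditional probabilities cancel from the likelihood ratio. Integrating out the independent paths leaves
\[
\frac{dP_\varepsilon}{dP_0}=\prod_{i:T_i>\omega}(1+\varepsilon S_i\hat g_i)
\]
for the complete record of the experiment. Under $P_0$, $S_i$ is a fair sign that is revealed only after $\hat g_i$ has been determined. The Kullback--Leibler divergence therefore satisfies
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_0,P_\varepsilon)=-\frac12\E_0\sum_{i:T_i>\omega}\log(1-\varepsilon^2\hat g_i^2)\le\varepsilon^2\,\E_0\sum_{i:T_i>\omega}\hat g_i^2 .
\end{equation}
Apply Lemma~\ref{lem:info} to participant $i$ given $T_i>\omega$. The independent source consists of $T_i$, the external randomization and the full data of all other participants. The budget gives $\E_0\sum_{i:T_i>\omega}M_i\le n(m+1)$. Hence $\mathrm{KL}(P_0,P_\varepsilon)\le C\varepsilon^2nm$.

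\paragraph{Step 4: conclusion.}
Let $\mathcal H$ contain the powers of two in $[n^{-1/5},n^{-1/10}]$, so that $|\mathcal H|\asymp\log n$. Take $\varepsilon=c_0(nm)^{-1/2}$, with $c_0\le1$ small enough that the divergence is at most $1/2$. Condition \eqref{eq:small} holds for large $n$, uniformly in $m\ge1$.

By Pinsker's inequality the total variation distance is at most $1/2$. Every estimator then has mean absolute error at least $\frac14|F^\delta(P_\varepsilon)-F^\delta(P_0)|$ under one of the two laws. By \eqref{eq:shift}, this is at least $\log n/(C\sqrt{nm})$ when $\kappa\ne1$.

Finally, for any $\kappa$, compare the laws under which $V$ is independent of $T$ and of treatment, with $P(V=1)$ equal to $1/2$ or $1/2+1/(4\sqrt n)$. Their divergence is at most $1/4$ even with full data, and their targets differ by $P(T\le t_0)/(4\sqrt n)$. This gives the lower bound of order $n^{-1/2}$ in both parts. The maximum of two lower bounds is at least half their sum, which completes the proof. \qed

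\subsection{Proof of Proposition~\ref{prop:conv}}
If $m>n$, the claim follows from the last paragraph of the preceding proof. Suppose that $m\le n$. Use the same laws with $\mathcal H=\{h\}$, and condition on the schedule, which is independent of $D$. Write $\chi^{(k)}$ and $\pi^{(k)}$ for $\chi_h$ and $\pi_h$ at the $k$th gap, and put $\chi^{(0)}=h$. We claim that
\[
\E(\pi^{(k)})^2\le Ch\chi^{(k-1)}.
\]
For $k=1$ we have $\pi^{(1)}=0$. If $\Delta_{k-1}<2h$, use $\E(\pi^{(k)})^2\le\E\pi^{(k)}\le Ch$. Otherwise \eqref{eq:bridge} gives $\pi^{(k)}\le Ch(1+\xi_{k-1}/\Delta_{k-1})$, whose second moment is at most $Ch^2/\Delta_{k-1}$. This proves the claim.

By \eqref{eq:one} and $\Delta_k(\chi^{(k)})^2\le h\chi^{(k)}$, the $k$th martingale increment has variance at most $C\chi^{(k)}\chi^{(k-1)}$. A gap that starts after $7\omega/8$ contributes zero, because every window precedes it. For every other gap, including one cut short at $\omega$,
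\[
\chi^{(k)}\le C\bar\chi_k,\qquad\bar\chi_k=h+\min(1,h/\Delta_k'),
\]
where $\Delta_k'$ is the scheduled length of the gap before cutting. Under either schedule the $\bar\chi_k$, $k\ge1$, are independent and identically distributed, with mean at most $Cmh\log(1/h)$. For $k\ge2$, the event $\{s_{k-2}<\omega\}$ is independent of $(\bar\chi_{k-1},\bar\chi_k)$, and these events have total probability at most $m+1$. Summing over $k$ gives
\[
\E\hat g^2\le Cm^3h^2\log^2(1/h).
\]
Choose a power of two $h\asymp(nm^3\log^2n)^{-1/6}$ and put $\varepsilon=c_0h^2$. For small $c_0$, condition \eqref{eq:small} holds and the divergence \eqref{eq:KL} is at most $1/2$. By \eqref{eq:shift}, the risk is at least of order $h^2\asymp n^{-1/3}m^{-1}(\log n)^{-2/3}$. \qed

\subsection{Proof of Proposition~\ref{prop:moment}}
Taking $\sigma=0$ in \eqref{eq:sncstm} gives $\E[H(t)\mid\mathcal F_0]=\E[Y^1(t;0)\mid\mathcal F_0]$. This proves the first statement and (ii).

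For (i), apply \eqref{eq:sncstm} at each switch time, truncated at $t$, and sum:
\[
\E\Bigl[H(t)\int_0^tf(s^-)\,dD(s)\Bigr]=\E\int_0^tf(s^-)e^{\Gamma(s)}Y^1(t;s)\,dD(s).
\]
The path $D\one_{[0,s)}$ is adapted and continuous in $s$ as an element of $L^1$. Hence $Y^1(t;s)$ is $\mathcal G$-predictable in $s$. By Assumption~\ref{as:si}, we may replace $dD(s)$ on the right by $\mu(s)\,ds$. Applying \eqref{eq:sncstm} at each fixed $s$ turns the result into $\E[H(t)\int_0^tf(s^-)\mu(s)\,ds]$. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}

\paragraph{Step 1: the integrals.}
All bounds below are uniform over $\theta\in U$. Let $u_j=j2^{-\ell}$. Halving an interval $v$ changes a left-endpoint sum by exactly $d_v$. Thus \eqref{eq:Ghat} has conditional mean
\[
G_\ell=\sum_{j=0}^{2^\ell-1}\bigl[f(u_j)\{D(u_{j+1})-D(u_j)\}+2^{-\ell}q(u_j)\bigr]
\]
given the full data. The switching intensity is bounded, so every bounded predictable $\phi$ satisfies $\E|\int\phi\,dD|^2\le C\E\int|\phi|^2\,ds$. Therefore
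\[
\E|G_\ell-G|^2\le C\int_0^{2^{-\ell}}\sum_j\E\bigl\{|f(u_j+x)-f(u_j)|^2+|q(u_j+x)-q(u_j)|^2\bigr\}\,dx\le C2^{-\ell},
\]
by Assumption~\ref{as:reg}(c).

Given $\mathcal F_{v^0}$, the probability that $D(v^+)\ne D(v^0)$ is at most $\Lambda|v|$. Hence
\[
\E|d_v|^2\le C|v|\,\E\bigl\{|f(v^0)-f(v^-)|^2+|q(v^0)-q(v^-)|^2\bigr\}.
\]
The intervals of any one length do not overlap, so Assumption~\ref{as:reg}(c) gives
\[
\E|\hat G-G_\ell|^2\le\sum_{v\in\mathcal V}\frac{\E|d_v|^2}{r|v|}\le C\ell/r .
\]
The same two bounds hold for $G=\kappa^K$, by \eqref{eq:bias} and \eqref{eq:var}, whose proofs use only the bound on the intensity. In each case $\E|G|^2\le C$.

Given the full data, the bursts and the Poisson visits are independent. Combining these bounds with \eqref{eq:Q} gives
\begin{equation}\label{eq:psi}
\E|\hat\Psi_\theta-\Psi_\theta|^2\le C(\ell/r+2^{-\ell}),\qquad|\E(\hat\Psi_\theta-\Psi_\theta)|^2\le C2^{-\ell}.
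\end{equation}

\paragraph{Step 2: uniformity in $\theta$.}
Let $\mathbb P_n$ denote the sample mean. By \eqref{eq:psi}, $\E|\mathbb P_n(\hat\Psi_\theta-\Psi_\theta)|^2\le C\eta_n^2/n$ on $U$. Cauchy's estimates bound the $C^1(\Theta)$ norm of a holomorphic function by a constant times its $L^2(U)$ norm. By Fubini's theorem,
\[
\|\mathbb P_n(\hat\Psi-\Psi)\|_{C^1(\Theta)}=O_P(\eta_n/\sqrt n),\qquad\|\mathbb P_n\Psi-\E\Psi\|_{C^1(\Theta)}=O_P(n^{-1/2}).
\]

\paragraph{Step 3: the roots.}
By Assumption~\ref{as:reg}(d), $\E\Psi_\theta$ is bounded away from zero outside any ball around $\theta_0$, and its derivative is close to $\mathsf J$ on a small enough ball. By the contraction mapping theorem, any sufficiently small $C^1$ perturbation has exactly one zero in $\Theta$, and this zero is close to $\theta_0$. Thus $\hat\theta$ and $\tilde\theta$ exist and are unique with probability tending to one, and both are consistent. Integrating the derivative of $\mathbb P_n\Psi$ along the segment between them gives
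\[
\{\mathsf J+o_P(1)\}(\hat\theta-\tilde\theta)=\mathbb P_n\Psi_{\hat\theta}=\mathbb P_n(\Psi-\hat\Psi)_{\hat\theta}=O_P(\eta_n/\sqrt n).
\]
Likewise $\sqrt n(\tilde\theta-\theta_0)=-\mathsf J^{-1}\sqrt n\,\mathbb P_n\Psi_{\theta_0}+o_P(1)$, which gives the normal limit when $\eta_n\to0$.

In that case, Cauchy's estimates and \eqref{eq:psi} also give $\E\sup_\Theta|\hat\Psi_\theta-\Psi_\theta|^2\to0$ and $\E\|\Psi\|_{C^1(\Theta)}^2<\infty$. Hence $\mathbb P_n\hat\Psi_{\hat\theta}\hat\Psi_{\hat\theta}^\top$ converges in probability to $\E\Psi_{\theta_0}\Psi_{\theta_0}^\top$. By Step 2, the empirical Jacobian converges in probability to $\mathsf J$. The sandwich estimator is therefore consistent. \qed

\end{document}
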